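\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\dist}{dist}

\title{Limits of the method of moments for the location of\\ sub-Gaussian stable vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The location of a sub-Gaussian stable law enters its characteristic function only through a phase. An estimator that reads the empirical characteristic function at finitely many frequencies must therefore trade range against precision. We determine this trade-off for a non-degenerate law of index $\alpha\in(0,2)$ in a fixed dimension $p$, at a fixed confidence level. For any fixed number $m$ of frequencies chosen before the data are seen, we find the minimax error over $[-M,M]^p$ up to constant factors, for all $M\ge1$ and all large sample sizes $n$. The lower bound covers every placement of the frequencies and every measurable estimator. The rate $n^{-1/2}$ is attainable uniformly in $M$ exactly when $m$ reaches an explicit threshold $m^*$, which equals $2p$ for $\alpha\ge1$ and grows like $(2\log2)p/\alpha$ as $\alpha\to0$. To attain this rate on all of $\R^p$, a translation-equivariant method of moments with continuous moment functions of polynomial growth needs exactly $2m^*-p$ real moments.
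\end{abstract}

\section{Introduction}

A random vector $x$ in $\R^p$ has the sub-Gaussian stable law $S_p(\mu,\Sigma,\alpha)$ if
\begin{equation}\label{eq:cf}
\phi(t)=\E\, e^{\ii t^\top x}=\exp\Big\{\ii t^\top\mu-\big(\tfrac12t^\top\Sigma t\big)^{\alpha/2}\Big\},\qquad t\in\R^p;
\end{equation}
see \cite[Section 2.5]{ST}. For an independent sample $x_1,\dots,x_n$, the empirical characteristic function is $\hat\phi_n(t)=n^{-1}\sum_je^{\ii t^\top x_j}$. Bodnar, Otryakhin and Thorsen \cite{BOT} estimate all three parameters from finitely many values of $\hat\phi_n$. Their estimator of $\mu$, at the end of their Section 2, needs a prior bound on the coordinates. For $\mu\in[-M,M]^p$ it can be written as
\begin{equation}\label{eq:bot}
\hat\mu_j=M\arctan\frac{\operatorname{Im}\hat\phi_n(e_j/M)}{\operatorname{Re}\hat\phi_n(e_j/M)},\qquad j=1,\dots,p,
\end{equation}
where $e_1,\dots,e_p$ is the standard basis. The small frequency keeps the phase from wrapping around the circle, but it magnifies the noise. We ask how far \eqref{eq:bot} can be improved by more frequencies and by better decoding.

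If the sample is available, one can centre it at the coordinatewise median, and the difficulty disappears. The question matters when only averages of functions specified in advance are kept. This is so in compressive learning \cite{GBKT}. It is also so in sensor networks where each sensor transmits $e^{\ii tx_j}$ and the channel adds the signals \cite{TBS}.

We find the minimax error for every number $m$ of frequencies and every range $M\ge1$ (Theorem \ref{thm:main}). Here $\Sigma$ is positive definite, $n$ is large, and $p$, $m$ and the confidence level are fixed. The frequencies may depend on $n$ and $M$, but not on the data. The result has the following consequences.
\begin{itemize}
\item The estimator \eqref{eq:bot} has error of order $n^{-1/2}\min(M,n^{1/\alpha})^{1-\alpha/2}$, and no method with $p$ frequencies does better.
\item For $p\ge2$, one extra frequency helps in all coordinates at once. It gives the rate $n^{-1/2}$ for $M$ up to order $n^{1/(2p-\alpha)}$, and no further.
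\item The rate $n^{-1/2}$ is attainable uniformly in $M$ if and only if $m\ge m^*$, where
\begin{equation}\label{eq:mstar}
m^*=\begin{cases}2p,&\alpha\ge1,\\[2pt]
(j_\alpha+1)p+\Big\lceil\dfrac p\alpha\big(2-q^{-j_\alpha}\big)\Big\rceil,&\alpha<1,\end{cases}
\qquad q=1-\frac\alpha2,\quad j_\alpha=\Big\lfloor\frac{\log2}{\log(1/q)}\Big\rfloor .
\end{equation}
\end{itemize}
Theorem \ref{thm:mom} solves the corresponding problem on all of $\R^p$ for translation-equivariant systems of continuous moment functions of polynomial growth. These include ordinary sample moments and derivatives of $\hat\phi_n$.

Moment estimators based on $\hat\phi_n$ go back to Press \cite{Press}. Feuerverger and McDunnough \cite{FM} showed that enough frequencies give almost full asymptotic efficiency, which is a statement about a fixed parameter value. Tepedelenlio\u{g}lu, Banavar and Spanias \cite{TBS} optimize the asymptotic variance of a scalar location estimator over one frequency, subject to a range constraint. Bahmani \cite{Bah} estimates a mean from $\hat\phi_n$ on a ball of frequencies, and removes a term depending on $\|\mu\|$ by iteration; this assumes moments of order greater than one. Reading phases from coarse to fine is a classical idea \cite{Kit,MHS,WQ}, and lattices and the Chinese remainder theorem are standard tools for extending the range \cite{AMS,GX}. In particular, Guo and Xia \cite{GX} give an exact trade-off between range and bounded remainder errors.

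We know of no earlier minimax lower bound for the present problem. All values of $\hat\phi_n$ come from the same heavy-tailed sample, so their errors are dependent and need not be close to Gaussian. An estimator might exploit this by using the moduli, nearly equal frequencies or very large ones. The main work is a total variation bound that is uniform over all configurations of frequencies (Proposition \ref{prop:tv}).

\section{Estimation of the location from finitely many frequencies}

The following assumption is in force throughout.

\begin{assum}\label{ass}
$0<\alpha<2$ and $\Sigma$ is positive definite.
\end{assum}

Fix $\delta\in(0,1/2)$. Unless stated otherwise, the positive constants $c,C,n_0$, and those implied by $\asymp$, depend only on $p,m,\alpha,\Sigma,\delta$. They never depend on $n$, $M$ or the frequencies.

Write $x_j=\mu+z_j$. The density $f$ of $z\sim S_p(0,\Sigma,\alpha)$ is continuous and positive. In the isotropic case $|x|^{p+\alpha}f(x)$ has a positive finite limit at infinity \cite[Theorem 2.1]{BG}. Hence
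\begin{equation}\label{eq:dens}
f(x)\asymp(1+|x|)^{-p-\alpha},\qquad \PP(|z|>u)\le Cu^{-\alpha}.
\end{equation}

\begin{definition}
The minimax error $\mathcal E_{n,m}(M)$ is the infimum of the numbers $r$ for which there are $t_1,\dots,t_m\in\R^p$ and a measurable function $\hat\mu$ of $(\hat\phi_n(t_1),\dots,\hat\phi_n(t_m))$ such that
\[
\PP_\mu(|\hat\mu-\mu|>r)\le\delta\quad\text{for all }\mu\in[-M,M]^p.
\]
The frequencies and the estimator may depend on $n,M,\alpha,\Sigma,\delta$.
\end{definition}

Put $N=n^{1/\alpha}$, which is the order of the largest $|z_j|$. With $q=1-\alpha/2$, define
\[
F(R)=n^{-1/2}\big(\min\{\max\{R,1\},N\}\big)^q .
\]
We shall see that $F(R)$ is the precision obtained from a frequency of size $1/R$, for $R\ge1$. The function $F$ is non-decreasing, with values between $n^{-1/2}$ and $N/n$. It satisfies $F(KR)\le K^qF(R)$ for $K\ge1$, and $F(R)\le R$ for $R\ge n^{-1/2}$.

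For $M\ge1$ let $R_0=M$ and $R_{s+1}=F(R_s)$. Write $m=kp+l$ with $0\le l<p$, and set
\begin{equation}\label{eq:rate}
r_{n,m}(M)=\begin{cases}M,&k=0,\\ F\big(R_{k-1}^{1-l/p}R_k^{l/p}\big),&k\ge1.\end{cases}
\end{equation}
We have $NF(R)=(NR)^q$ on $[1,N]$ and $F(R)=n^{-1/2}$ below $1$. Iteration gives
\begin{equation}\label{eq:explicit}
r_{n,m}(M)=\max\Big\{n^{-1/2},\frac{(NM)^{\theta_m}}N\Big\},\qquad\theta_m=q^k\Big(1-\frac{\alpha l}{2p}\Big),
\end{equation}
for $k\ge1$ and $1\le M\le N$. If $k\ge2$ and $M\ge N$, then $r_{n,m}(M)=r_{n,m}(N)$.

\begin{prop}[Error of one phase]\label{prop:phase}
There is a constant $\kappa\ge1$ such that, for $n\ge n_0$ and each $t$ with $0<|t|\le1$,
\begin{equation}\label{eq:phase}
\big|\Arg\big(\hat\phi_n(t)e^{-\ii t^\top\mu}\big)\big|\le\kappa|t|F(1/|t|)\le1/2
\end{equation}
with probability at least $1-\delta/m$.
\end{prop}

\begin{proof}
The variable $w=n^{-1}\sum_je^{\ii t^\top z_j}$ has mean $|\phi(t)|\ge c$ and variance $(1-|\phi(t)|^2)/n\le C|t|^\alpha/n$. Outside an event of probability $C/n$ we thus have $|\Arg w|\le C|\operatorname{Im}w|$. If $|t|\ge1/N$, then $|t|F(1/|t|)=n^{-1/2}|t|^{\alpha/2}$, and Chebyshev's inequality applies.

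Let $|t|<1/N$. Choose a constant $u$ with $n\PP(|z|>uN)\le\delta/(3m)$. By symmetry and \eqref{eq:dens}, the average of $\sin(t^\top z_j)\mathbf 1\{|z_j|\le uN\}$ has mean zero and variance at most $C|t|^2N^{2-\alpha}/n=C(|t|N/n)^2$. Chebyshev's inequality applies again. The last inequality in \eqref{eq:phase} holds for large $n$ because $|t|F(1/|t|)\le n^{-1/2}$.
\end{proof}

The next lemma lets a gain in some coordinates be shared by all of them. Its proof is an averaging argument of Minkowski--Hlawka type.

\begin{lem}\label{lem:lattice}
There is $c_p>0$ with the following property. For every box in $\R^p$ of volume at most $c_p$, there is a matrix $H$ with $\|H-I\|\le1/2$ such that the box contains no non-zero point of $H\Z^p$.
\end{lem}

\begin{proof}
Let the entries of $H-I$ be independent and uniform on $[-1/(2p),1/(2p)]$. For $v\in\Z^p\setminus\{0\}$, the density of $Hv$ is at most $(p/|v|_\infty)^p$, and it vanishes at $x$ unless $2|x|/3\le|v|\le2|x|$. The sum of these densities is therefore bounded by a constant depending only on $p$. For small $c_p$, the expected number of non-zero lattice points in the box is less than one.
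\end{proof}

\begin{prop}[Upper bound]\label{prop:upper}
For $n\ge n_0$ and $M\ge1$ we have $\mathcal E_{n,m}(M)\le Cr_{n,m}(M)$.
\end{prop}

\begin{proof}
For $k=0$ take $\hat\mu=0$. Let $k\ge1$. We use $m$ non-random frequencies of length at most one, and argue on the event that \eqref{eq:phase} holds for all of them.

a) Put $L_s=\kappa^s\max(R_s,1)$, $\tilde\mu^{(0)}_j=0$ and
\begin{equation}\label{eq:chain}
\tilde\mu^{(s+1)}_j=\tilde\mu_j^{(s)}+L_s\Arg\Big(\hat\phi_n(e_j/L_s)\,e^{-\ii\tilde\mu_j^{(s)}/L_s}\Big).
\end{equation}
If $|\tilde\mu_j^{(s)}-\mu_j|\le\kappa^sR_s$, the phase in \eqref{eq:chain} is the sum of $(\mu_j-\tilde\mu_j^{(s)})/L_s\in[-1,1]$ and an error of size at most $1/2$. It does not wrap, so
\[
|\tilde\mu_j^{(s+1)}-\mu_j|\le\kappa F(L_s)\le\kappa^{s+1}R_{s+1}.
\]
Take $k$ steps in the first $l$ coordinates and $k-1$ steps in the others. This uses $m-p$ frequencies and gives $\tilde\mu$ with
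\[
\mu-\tilde\mu\in\kappa^k\mathcal B,\qquad\mathcal B=[-R_k,R_k]^l\times[-R_{k-1},R_{k-1}]^{p-l}.
\]

b) Let $\bar R=R_{k-1}^{1-l/p}R_k^{l/p}$ and $L=K\max(\bar R,1)$, where $K\ge2$. As the remaining frequencies take the rows of $(LH)^{-1}$, where $\|H-I\|\le1/2$. Their lengths lie between $2/(3L)$ and $2/L$. Multiplying the vector of their observed phases by $LH$ reveals the coset
\[
\mu+w+2\pi LH\Z^p,\qquad\text{where }|w|\le C_0K^qF(\bar R)\le C_0K^qR_k
\]
and $C_0$ does not depend on $K$ or $H$. The point $\mu+w$ lies in $\tilde\mu+\mathcal B'$, where $\mathcal B'=(\kappa^k+C_0K^q)\mathcal B$.

The volume of $\mathcal B'/(\pi L)$ is at most $((\kappa^k+C_0K^q)/K)^p$. Since $q<1$, this is at most $c_p$ for a large constant $K$. Choose $H$ for this box by Lemma \ref{lem:lattice}. Then $\mu+w$ is the only point of the coset in $\tilde\mu+\mathcal B'$, and we take it as $\hat\mu$. Its error is at most $CF(\bar R)$.
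\end{proof}

\begin{rem}
On the event used in the proof, the first step of \eqref{eq:chain} coincides with \eqref{eq:bot}. The proof uses only symmetry, the tail bound in \eqref{eq:dens}, and the bounds $|\phi(t)|\ge c$ and $1-|\phi(t)|\le C|t|^\alpha$ for $|t|\le1$. Thus it suffices to know that the index is at least $\alpha$, together with an upper bound on $\|\Sigma\|$.
\end{rem}

\section{The lower bound and the optimal number of moments}

Given $t_1,\dots,t_m$, let $\Gamma=\{0,\pm t_1,\dots,\pm t_m\}$. Let $\mathcal L_\mu$ be the law of $(\hat\phi_n(t_1),\dots,\hat\phi_n(t_m))$ when the location is $\mu$. We first describe shifts that this vector cannot detect.

\begin{definition}
A vector $h\in\R^p$ is an \emph{$\eps$-alias} if there is $h_0\in\R^p$ with $|h_0|\le\eps N/n$ such that, for all $s,t\in\Gamma$,
\begin{align}
(s-t)^\top h&=(s-t)^\top h_0&&\text{if }|s-t|\le1/N,\label{eq:al1}\\
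|e^{\ii s^\top h}-e^{\ii t^\top h}|&\le\eps n^{-1/2}\min(1,|s-t|)^{\alpha/2}&&\text{if }|s-t|>1/N.\label{eq:al2}
\end{align}
\end{definition}

\begin{prop}[Aliases cannot be detected]\label{prop:tv}
For every $\eta>0$ there are $\eps>0$ and $n_0$, depending only on $\eta,p,m,\alpha,\Sigma$, with the following property. For $n\ge n_0$, any $m$ frequencies and any $\eps$-alias $h$,
\[
d_{\mathrm{TV}}(\mathcal L_0,\mathcal L_h)\le\eta .
\]
\end{prop}

\begin{prop}[Long aliases exist]\label{prop:geom}
For every $\eps\in(0,1]$ there is $c_\eps>0$, depending only on $\eps,p,m$, with the following property. For all $n$, all $M\ge1$ and any $m$ frequencies, there is a vector $h$ with
\[
c_\eps r_{n,m}(M)\le|h|\le\eps M
\]
which either is an $\eps$-alias or satisfies $|h|\le\eps n^{-1/2}$.
\end{prop}

Both propositions are proved in Section \ref{sec:proofs}. Together they show that Proposition \ref{prop:upper} is sharp.

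\begin{thm}\label{thm:main}
Under Assumption \ref{ass}, for $n\ge n_0$ and all $M\ge1$,
\[
c\,r_{n,m}(M)\le\mathcal E_{n,m}(M)\le C\,r_{n,m}(M).
\]
\end{thm}

\begin{proof}
Only the lower bound remains. Write $z=\sqrt AG$, where $G\sim\mathcal N(0,\Sigma)$ and $A>0$ are independent and $\E e^{-sA}=e^{-s^{\alpha/2}}$. Then $\E A^{-1}=\int_0^\infty e^{-s^{\alpha/2}}ds<\infty$. Conditioning on the mixing variables shows that the Kullback--Leibler divergence between the full samples with locations $0$ and $h$ is at most $\frac n2h^\top\Sigma^{-1}h\,\E A^{-1}$. By Pinsker's inequality,
\begin{equation}\label{eq:pinsker}
d_{\mathrm{TV}}(\PP_0,\PP_h)\le C\sqrt n\,|h|.
\end{equation}

Fix $0<\eta<1-2\delta$, take $\eps$ small, and let $h$ be given by Proposition \ref{prop:geom}. By Proposition \ref{prop:tv} or by \eqref{eq:pinsker}, we have $d_{\mathrm{TV}}(\mathcal L_0,\mathcal L_h)\le\eta$. If some estimator had error less than $|h|/2$ with probability at least $1-\delta$ at both $0$ and $h$, this distance would be at least $1-2\delta$. Hence $\mathcal E_{n,m}(M)\ge|h|/2$.
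\end{proof}

\begin{rem}
Random frequencies independent of the data do not help. Indeed, $d_{\mathrm{TV}}(\mathcal L_\mu,\mathcal L_{\mu+h})$ does not depend on $\mu$. So for every design, if $\mu$ is uniform on $[-M,M]^p$, the error is at least $|h|/2$ with probability at least $(1-\eta)(1-\eps)^p/2$. This exceeds $\delta$ for small $\eta$ and $\eps$.
\end{rem}

\begin{cor}\label{cor}
Under Assumption \ref{ass}, for $m\ge p$ and $n\ge n_0$ we have $\sup_{M\ge1}\mathcal E_{n,m}(M)\asymp n^{-\gamma_m}$, where
\[
\gamma_m=\begin{cases}1-1/\alpha,&p\le m<2p,\\ \min\{1/2,\,(1-2\theta_m)/\alpha\},&m\ge2p.\end{cases}
\]
Moreover, $\gamma_m=1/2$ if and only if $m\ge m^*$, with $m^*$ given by \eqref{eq:mstar}.
\end{cor}

\begin{proof}
The rate $r_{n,m}(M)$ is non-decreasing in $M$ and eventually constant. Its final value is $N/n$ if $k=1$. If $k\ge2$, it is given by \eqref{eq:explicit} with $M=N$. Thus $\gamma_m=1/2$ exactly when $m\ge2p$ and $q^{k-1}(1-\alpha l/(2p))\le1/2$. The least such $m$ is $m^*$.
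\end{proof}

We now remove the bound on $\mu$ and allow other moment functions.

\begin{definition}
An \emph{equivariant system of $d$ moments} consists of continuous functions $g_1,\dots,g_d:\R^p\to\R$ of at most polynomial growth such that the span of $1,g_1,\dots,g_d$ is invariant under translations. Let $\mathcal E^{\mathrm{mom}}_{n,d}$ be the infimum of the numbers $r$ for which there are such a system and a measurable function $\hat\mu$ of the averages $n^{-1}\sum_jg_i(x_j)$, $i\le d$, with
\[
\PP_\mu(|\hat\mu-\mu|>r)\le\delta\quad\text{for all }\mu\in\R^p.
\]
The system and the estimator may depend on $n,\alpha,\Sigma,\delta$.
\end{definition}

Invariance says that the moments of a shifted sample are affine functions of the moments of the original sample.

\begin{thm}\label{thm:mom}
Let Assumption \ref{ass} hold and let $n\ge n_0$, where constants now depend on $d$ in place of $m$. If $d<p$, then $\mathcal E^{\mathrm{mom}}_{n,d}=\infty$. If $d\ge p$, then
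\[
\mathcal E^{\mathrm{mom}}_{n,d}\asymp n^{-\gamma_m},\qquad m=p+\lfloor(d-p)/2\rfloor.
\]
In particular, the rate $n^{-1/2}$ is attainable if and only if $d\ge2m^*-p$.
\end{thm}

The proof is deferred to Section \ref{sec:proofs}. For the multivariate Cauchy law ($\alpha=1$) the transition is abrupt. With fewer than $3p$ moments the minimax error does not tend to zero, and with $3p$ moments it is of order $n^{-1/2}$.

We do not determine the best constants, nor their dependence on $p$, $m$ and $\delta$.

\section{Numerical values}

The entries in this section are evaluations of the formulas above; no simulation is involved. Table \ref{tab:1} gives the two thresholds.

\begin{table}[H]
\centering
\begin{tabular}{|c|r|r|r|r|r|r|}
\hline
&\multicolumn{3}{c|}{frequencies, $m^*$}&\multicolumn{3}{c|}{real moments, $2m^*-p$}\\ \hline
$\alpha$&$p=1$&$p=3$&$p=10$&$p=1$&$p=3$&$p=10$\\ \hline
$[1,2)$&2&6&20&3&9&30\\
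0.75&3&8&26&5&13&42\\
0.50&4&11&35&7&19&60\\
0.25&7&19&63&13&35&116\\ \hline
\end{tabular}
\caption{The least numbers of frequencies and of equivariant moments that give the rate $n^{-1/2}$ whatever the range.}
\label{tab:1}
\end{table}

Table \ref{tab:2} treats $p=3$ and $\alpha=1/2$, the heaviest-tailed case simulated in \cite{BOT}. Eight frequencies are needed for the error to vanish uniformly in $M$, and eleven for the parametric rate. Three copies of the optimal one-dimensional design would use twelve.

\begin{table}[H]
\centering
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$m$&$3,4,5$&6&7&8&9&10&$\ge11$\\ \hline
$-\gamma_m$&$1$&$1/4$&$1/16$&$-1/8$&$-5/16$&$-29/64$&$-1/2$\\ \hline
\end{tabular}
\caption{The exponent of $n$ in $\sup_M\mathcal E_{n,m}(M)$ for $p=3$ and $\alpha=1/2$.}
\label{tab:2}
\end{table}

\section{Proofs}\label{sec:proofs}

\subsection{Exponential sums}

Put $D=2m+1$. An \emph{exponential sum} is a function $g(x)=\sum_ta_te^{\ii t^\top x}$ with complex coefficients and at most $D$ frequencies $t\in\R^p$. We use the Tur\'an--Nazarov inequality \cite{Naz}: if $g$ is such a sum in one variable, $I$ is a bounded interval and $E\subset I$ has positive measure, then
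\begin{equation}\label{eq:TN}
\sup_I|g|\le\big(C_*|I|/|E|\big)^{D-1}\sup_E|g|,
\end{equation}
where $C_*$ is an absolute constant.

Let $B_R=\{x:|x|\le R\}$, and write
\[
\|g\|_R=\sup_{B_R}|g|,\qquad[g]_R^2=\int_{B_R}|g|^2f,\qquad[g]=[g]_N .
\]
For a set $\Gamma'$ of frequencies of $g$, let $\Pi_{\Gamma'}g$ be the sum of the corresponding terms. Call $\Gamma'$ \emph{$\lambda$-separated} if its distance from the other frequencies is at least $\lambda$.

\begin{lem}\label{lem:exp}
Every exponential sum $g$ satisfies
\begin{align}
\|g\|_{R'}&\le C(R'/R)^D\|g\|_R&&\text{if }R'\ge R>0,\label{E1}\\
\|g\|_R^2&\le CR^{-p}\textstyle\int_{B_R}|g|^2&&\text{if }R>0,\label{E2}\\
\|\nabla g\|_R&\le C\lambda\|g\|_R&&\text{if all frequencies lie in $B_\lambda$ and }\lambda R\ge1,\label{E3}\\
\|\Pi_{\Gamma'}g\|_R&\le C\|g\|_R&&\text{if $\Gamma'$ is $\lambda$-separated and }\lambda R\ge1,\label{E4}\\
\|g\|_R&\le CR^{\alpha/2}[g]_R&&\text{if }R\ge1,\label{E5}\\
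[g]_R&\le C[g-a]_R&&\text{if $R\ge1$, $g(0)=0$ and $a$ is a constant},\label{E6}\\
[\Pi_{\Gamma'}g]&\le C\lambda^{-\alpha/2}[g]&&\text{if $\Gamma'$ is $\lambda$-separated and }1/N\le\lambda\le1.\label{E7}
\end{align}
\end{lem}

\begin{proof}
For \eqref{E1}, apply \eqref{eq:TN} on lines through the origin. For \eqref{E2}, consider the subset of $B_R$ on which $|g|^2$ is at most twice its average. It has at least half the volume of $B_R$. In polar coordinates about a point of $B_R$ where $|g|$ is largest, some ray meets this subset in length at least $cR$. Apply \eqref{eq:TN} on the part of that ray in $B_R$.

By \eqref{E1}, $|g(x-y)|\le C(1+|y|/R)^D\|g\|_R$ for $x\in B_R$. Let $\sigma$ be a fixed smooth function of compact support, let $s\in\R^p$, and let $\lambda R\ge1$. Multiplying each $a_t$ by $\sigma((t-s)/\lambda)$ is a convolution with a kernel that decays rapidly on the scale $1/\lambda\le R$. It therefore increases $\|g\|_R$ by at most a constant factor, which does not depend on $s$. Take a smooth $\vartheta$ equal to $1$ on $B_{1/2}$ and supported in the open unit ball. The multipliers $\ii(e_j^\top t)\vartheta(t/(2\lambda))$ give \eqref{E3}. The multiplier $1-\prod_{s\in\Gamma'}(1-\vartheta((t-s)/\lambda))$ gives \eqref{E4}.

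Inequality \eqref{E5} follows from \eqref{E2}, since $f\ge cR^{-p-\alpha}$ on $B_R$. If $g(0)=0$, it gives $|a|\le\|g-a\|_1\le C[g-a]_1$, which proves \eqref{E6}.

Finally, let $\mathcal R=\{N2^{-j}:j\ge0\}\cap[1,N]$. Then
\begin{equation}\label{eq:dyadic}
[g]^2\asymp\sum_{R\in\mathcal R}R^{-\alpha}\|g\|_R^2 .
\end{equation}
The upper bound for $[g]^2$ follows by splitting $B_N$ into shells. The lower bound follows from \eqref{E2} and $\sum_{R\in\mathcal R}R^{-p-\alpha}\mathbf 1_{B_R}\le Cf$. Apply \eqref{eq:dyadic} to $\Pi_{\Gamma'}g$. By \eqref{E4}, the terms with $R\ge1/\lambda$ contribute at most $C[g]^2$. For the other terms, \eqref{E4} and \eqref{E5} give $\|\Pi_{\Gamma'}g\|_R\le C\|g\|_{1/\lambda}\le C\lambda^{-\alpha/2}[g]$. This proves \eqref{E7}.
\end{proof}

\begin{lem}\label{lem:shift}
If $h$ is an $\eps$-alias with $\eps\le1$, and $g$ has frequencies in $\Gamma$, then
\[
[g(\cdot+h)-g]\le C\eps n^{-1/2}[g].
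\]
\end{lem}

\begin{proof}
Join two points of $\Gamma$ if their distance is at most $1/N$, and call the connected components clusters. Each cluster is $1/N$-separated. Choose a representative of each cluster, with $0$ representing its own. Let $t^*$ be the representative of the cluster of $t$. Then $|t-t^*|\le D/N$, and $(t-t^*)^\top h=(t-t^*)^\top h_0$ by \eqref{eq:al1}. Put
\[
\tilde g(x)=\sum_ta_te^{\ii t^{*\top}h}e^{\ii t^\top x}.
\]

For a cluster $\mathcal C$ with representative $s$, let $g_{\mathcal C}(x)=e^{-\ii s^\top x}\Pi_{\mathcal C}g(x)$. This cluster contributes
\[
e^{\ii s^\top(x+h)}\big(g_{\mathcal C}(x+h_0)-g_{\mathcal C}(x)\big)
\]
to $g(x+h)-\tilde g(x)$. By Lemma \ref{lem:exp}, $\|\nabla g_{\mathcal C}\|_{2N}\le CN^{-1}\|g\|_N\le CN^{-1}\sqrt n\,[g]$. Since $|h_0|\le\eps N/n$, we obtain
\[
[g(\cdot+h)-\tilde g]\le C\eps n^{-1/2}[g].
\]

Next take a minimum spanning tree on the clusters, where the length $\lambda_e$ of an edge $e$ is the distance between its two clusters. Deleting $e$ splits $\Gamma$ in two. Let $\Gamma_e$ be the part not containing $0$. By minimality of the tree, $\Gamma_e$ is $\lambda_e$-separated. Telescoping along the paths from $0$ gives
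\[
\tilde g-g=\sum_ew_e\,\Pi_{\Gamma_e}g,
\]
where $w_e$ is the difference of the values of $e^{\ii s^\top h}$ at the representatives of the two ends of $e$. The distance between these representatives exceeds $1/N$ and is at most $\lambda_e+2D/N\le C\lambda_e$. So \eqref{eq:al2} gives $|w_e|\le C\eps n^{-1/2}\min(1,\lambda_e)^{\alpha/2}$. Now \eqref{E7} yields $[\tilde g-g]\le C\eps n^{-1/2}[g]$.
\end{proof}

\subsection{The total variation bound}

Frequencies that are zero, or that repeat another up to sign, can be discarded. So assume that the $t_j$ are distinct up to sign and that $0<|t_1|\le\dots\le|t_m|$. Let $\T_j$ be the real span of $\cos(t_s^\top x)-1$ and $\sin(t_s^\top x)$ for $s\le j$, and put $\T=\T_m$. Choose a basis $g_1,\dots,g_{2m}$ of $\T$ which is orthonormal in $L^2(B_1)$ and has $g_{2j-1},g_{2j}\in\T_j$. Write $W=(g_1,\dots,g_{2m})$.

Splitting off a component with bounded density is a standard device in local limit theory; see, for example, \cite{BC}. We need a version whose constants do not depend on the frequencies.

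\begin{lem}\label{lem:smooth}
Let $K=m(2m+1)$. The law of $\sum_{j\le K}W(z_j)$ dominates $c_0\nu$, where $c_0>0$ is a constant and $\nu$ is a probability measure with density at most $C$ and support in a ball of radius $C$.
\end{lem}

\begin{proof}
Put $\lambda_{2j-1}=\lambda_{2j}=\max(1,|t_j|)$. By \eqref{E2} and \eqref{E3},
\begin{equation}\label{eq:gi}
\|g_i\|_1\le C,\qquad\|\nabla g_i\|_1\le C\lambda_i,\qquad\|\nabla^2g_i\|_1\le C\lambda_i^2.
\end{equation}
Since $f\ge c$ on $B_1$, we may replace the $z_j$ by independent points uniform on $B_1$. The bound on the support is then clear.

\paragraph{A lower bound for gradients.} We claim that every $g=\sum_i\zeta_ig_i$ satisfies
\begin{equation}\label{eq:grad}
\max_i\lambda_i|\zeta_i|\le C\|\nabla g\|_1.
\end{equation}
Suppose $g\in\T_j$. Then $(\zeta_{2j-1}^2+\zeta_{2j}^2)^{1/2}$ is the distance in $L^2(B_1)$ from $g$ to $\T_{j-1}$. If $|t_j|\le1$, this distance is at most $C\|\nabla g\|_1$, because $g(0)=0$. If $|t_j|>1$, then
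\[
g+|t_j|^{-2}\big(\Delta g-\Delta g(0)\big)\in\T_{j-1},
\]
where $\Delta$ is the Laplacian. By \eqref{E3} for the partial derivatives of $g$, the distance is at most $C\|\nabla g\|_1/|t_j|$. This proves the bound for the last two coefficients. By \eqref{eq:gi}, removing these two terms increases $\|\nabla g\|_1$ by at most a constant factor. Induction on $j$ gives \eqref{eq:grad}.

\paragraph{Smoothing one coordinate.} Fix $i\le2m$. Let $V=(g_1/\lambda_1,\dots,g_i/\lambda_i)$, and let $J$ be its $i\times p$ Jacobian matrix. On $B_1$, the matrix $J$ is bounded by $C$ and is $C\lambda_i$-Lipschitz. By \eqref{eq:grad}, \eqref{E1} and \eqref{E2}, all eigenvalues of $\int_{B_{1/2}}JJ^\top$ are at least $c$. The Cauchy--Binet formula reads
\[
\det\int_{B_{1/2}}JJ^\top=\frac1{i!}\sum_{v_1,\dots,v_i\in\{e_1,\dots,e_p\}}\int_{B_{1/2}^i}\det\big(J(u_1)v_1,\dots,J(u_i)v_i\big)^2\,du .
\]
The determinants are bounded. Hence, for some $v_1,\dots,v_i$, the determinant on the right has modulus at least $c$ on a set of measure at least $c$.

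Partition $(\R^p)^i$ into grid cubes of side $\gamma/\lambda_i$, where $\gamma$ is a small constant, and keep those that meet this set. They lie in $B_1^i$ and have total measure at least $c$. Let $u_1,\dots,u_i$ be independent and uniform on $B_1$. Condition on their lying in a given kept cube, and on all their coordinates except $v_j^\top u_j$, $j\le i$. Then $y=(\lambda_iv_j^\top u_j)_{j\le i}$ is uniform on a cube of side $\gamma$. The map
\[
\Phi(y)=\lambda_i\sum_{j\le i}V(u_j)
\]
has Jacobian matrix $(J(u_1)v_1,\dots,J(u_i)v_i)$. This is within $C\gamma$ of a fixed matrix whose norm and inverse norm are at most $C$.

Fix $\gamma$ small enough. By the inverse function theorem, $\Phi$ is injective, its Jacobian determinant has modulus between $c$ and $C$, and its image contains the axis-parallel cube of side $c$ about the image of the centre. On this small cube, the density of $\Phi(y)$ lies between two positive constants.

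Let $G_i$ be the event that the points lie in a kept cube and that $\Phi(y)$ lies in the corresponding small cube. Then $\PP(G_i)\ge c$. Put $S^{(i)}=\sum_{j\le i}W(u_j)$. The last coordinate of $\Phi(y)$ is $S^{(i)}_i$, and the others are fixed multiples of $S^{(i)}_1,\dots,S^{(i)}_{i-1}$. Therefore, given $G_i$, the conditional density of $S^{(i)}_i$ given $S^{(i)}_1,\dots,S^{(i)}_{i-1}$ is at most $C$. This holds under the extra conditioning above, and the bound survives averaging over it.

\paragraph{Smoothing all coordinates.} Use independent groups of $i=1,\dots,2m$ points, $K$ points in all, and condition on all the events $G_i$. Let $S=\sum_iS^{(i)}$. The groups other than the $i$th, together with $S^{(i)}_1,\dots,S^{(i)}_{i-1}$, determine $S_1,\dots,S_{i-1}$. Given this information, $S_i$ has density at most $C$. So each coordinate of $S$ has bounded conditional density given the preceding ones, and $S$ has bounded density. Take $\nu$ to be this conditional law of $S$.
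\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tv}]
Suppose the statement fails. Then there is a sequence of designs and $\eps$-aliases $h$, with $n\to\infty$ and $\eps\to0$, along which $d_{\mathrm{TV}}(\mathcal L_0,\mathcal L_h)>\eta$. After discarding redundant frequencies and passing to a subsequence, we may assume that their number is a constant $m\ge1$.

Let $\bar g=\E[g(z)\mid|z|\le N]$, so that $|\bar g|\le C[g]$. Define random linear functionals on $\T$ by
\[
Y_\mu(g)=\sum_{j\le n}\big(g(z_j+\mu)-\bar g\big),\qquad\mu\in\{0,h\}.
\]
One and the same invertible affine map sends $\mathcal L_0$ and $\mathcal L_h$ to the laws of $Y_0$ and $Y_h$. Identify $\T$ and its dual with $\R^{2m}$ so that the squared Euclidean norm on $\T$ is
\[
Q(g)=n[g]^2 .
\]
We show that, along a subsequence, $Y_0$ and $Y_h$ converge in total variation to the same limit.

\paragraph{The effect of the shift.} For $g\in\T$ let $w=g(\cdot+h)-g$. Then $w-w(0)\in\T$, and
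\[
Y_h(g)=Y_0(g)+Y_0(w-w(0))+n\bar w .
\]
Lemma \ref{lem:shift} and \eqref{E6} give $Q(w-w(0))\le C\eps^2Q(g)$ and $|n\bar w|\le C\eps\sqrt{Q(g)}$. Thus
\begin{equation}\label{eq:affine}
Y_h=A_nY_0+b_n,\qquad\text{with non-random }A_n\to I,\quad b_n\to0.
\end{equation}

\paragraph{Tightness.} Let $Q(g)=1$. The part of the sum $Y_0(g)$ with $|z_j|\le N$ has mean zero and variance at most one. By \eqref{E5}, $\|g\|_N\le C$. By \eqref{E1}, each remaining term therefore has modulus at most $C(|z_j|/N)^D$. Since $n\PP(|z|>uN)\le Cu^{-\alpha}$, both the number of these terms and $\max_j|z_j|/N$ are tight. Hence $Y_0$ is tight, and we may assume that it converges in law to some $Y$.

\paragraph{A bound for the characteristic function.} Let $\Psi(g)=\E e^{\ii Y_0(g)}$ and $\Omega=\{g\in\T:\|g\|_1\le1\}$. By \eqref{E5}, $\Omega$ contains the ball $\{Q\le cn\}$.

For $g\in\Omega$, let $R$ be the largest number in $[1,N]$ with $\|g\|_R\le1$, and put $v=n[g]_R^2$. If $z'$ is an independent copy of $z$, then by \eqref{E6},
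\[
1-|\E e^{\ii g(z)}|^2=\E\big[1-\cos(g(z)-g(z'))\big]\ge c\int_{B_R}[g-g(y)]_R^2\,f(y)\,dy\ge c[g]_R^2 .
\]
So $|\Psi(g)|\le e^{-cv}$. If $R=N$, then $v=Q(g)$. Otherwise $\|g\|_R=1$, and \eqref{E5} gives $v\ge c(N/R)^\alpha\ge c$. In that case, by \eqref{E1},
\[
Q(g)\le v+n\|g\|_N^2\,\PP(|z|>R)\le v+C(N/R)^{2D+\alpha}\le Cv^{(2D+\alpha)/\alpha}.
\]
In both cases,
\begin{equation}\label{eq:dom}
|\Psi(g)|\le\exp\Big(-c\min\big\{Q(g),\,Q(g)^{\alpha/(2D+\alpha)}\big\}\Big),\qquad g\in\Omega.
\end{equation}
The right side is a fixed integrable function on $\R^{2m}$. By dominated convergence, $\Psi\mathbf 1_\Omega$ converges in $L^1$ to the characteristic function of $Y$.

\paragraph{The complement of $\Omega$.} Write $g=\sum_i\zeta_ig_i$, so that $\|g\|_1\asymp|\zeta|$. By \eqref{E1}, $Q(g)\le n\|g\|_N^2\le n^C|\zeta|^2$. Hence our Lebesgue measure on $\T$ is at most $n^C\,d\zeta$, and $\Omega$ has volume at most $n^C$.

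Split the sample into $J=\lfloor n/K\rfloor$ blocks of size $K$ and a remainder. By Lemma \ref{lem:smooth}, the block sums of $W$ can be generated so that each, independently with probability $c_0$, is drawn from $\nu$. Let $\mathcal G$ be the event that at least two are so drawn. Then $\PP(\mathcal G^c)\le Ce^{-cn}$. Put $\tilde\Psi(g)=\E[e^{\ii Y_0(g)}\mathbf 1_{\mathcal G}]$. We have
\[
\int_\Omega|\tilde\Psi-\Psi|\le n^Ce^{-cn}\to0 .
\]

Let $\hat\nu$ be the characteristic function of $\nu$. Outside $\Omega$ we have $|\zeta|\ge c$, and therefore $|\hat\nu(\zeta)|\le1-c$. Indeed, $\nu$ has bounded density and support, so it gives mass at most $1/2$ to the set where $\zeta^\top y$ lies, modulo $2\pi$, in any given arc of sufficiently small constant length. Consequently, outside $\Omega$,
\[
|\tilde\Psi(g)|\le\sum_{j\ge2}\binom Jj\big(c_0|\hat\nu(\zeta)|\big)^j(1-c_0)^{J-j}\le J^2|\hat\nu(\zeta)|^2(1-c)^{J-2}.
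\]
By Plancherel's theorem, $\int|\hat\nu|^2d\zeta\le C$. So $\int_{\Omega^c}|\tilde\Psi|\le n^Ce^{-cn}\to0$.

\paragraph{Conclusion.} We have shown that $\tilde\Psi$ converges in $L^1$ to the characteristic function of $Y$. By Fourier inversion, $Y$ has a density, and the densities of the measures $\PP(Y_0\in\cdot\,,\mathcal G)$ converge to it uniformly. By Scheff\'e's lemma, $Y_0\to Y$ in total variation. Since $Y$ has a density, $A_nY+b_n\to Y$ in total variation as well. By \eqref{eq:affine}, the same holds for $Y_h$. This is a contradiction.
\end{proof}

\subsection{Existence of long aliases}

\begin{proof}[Proof of Proposition \ref{prop:geom}]
Constants in this proof depend only on $\eps,p,m$. If $m<p$, take $h$ of length $\eps M$ orthogonal to all frequencies, with $h_0=0$. So let $k\ge1$. If $k\ge2$, we may assume $M\le N$, since $r_{n,m}(M)=r_{n,m}(N)$ for larger $M$.

\paragraph{Reduction to $m$ constraints.} Label $0$ and $\pm t_j$ by $0$ and the signed standard basis vectors of $\Z^m$. Each difference of two labels represents a difference of two points of $\Gamma$. Order the differences of labels by the lengths of the vectors they represent, and greedily select a basis of $\mathbb Q^m$ from them. Every difference is then a rational combination of selected ones that represent vectors of no greater length.

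For given $m$, only finitely many coefficients can occur. Dividing the $m$ represented vectors by a common denominator, we obtain $\tau_1,\dots,\tau_m\in\R^p$ such that, for all $s,t\in\Gamma$,
\begin{equation}\label{eq:tau}
s-t=\sum_{j:\,|\tau_j|\le|s-t|}\sigma_j\tau_j,\qquad\text{with integers }|\sigma_j|\le C .
\end{equation}

Call $j$ \emph{slow} if $|\tau_j|\le1/N$, and let $E$ be the span of the slow $\tau_j$. For each slow $j$ choose a unit vector $w_j$, in such a way that some of the $w_j$ form an orthonormal basis of $E$. Let $\mathcal H$ be the set of $h$ with $|h|\le\eps'M$ and
\begin{equation}\label{eq:constr}
\begin{aligned}
|w_j^\top h|&\le\eps'N/n&&\text{for slow }j,\\
\dist(\tau_j^\top h,2\pi\Z)&\le\eps'n^{-1/2}\min(1,|\tau_j|)^{\alpha/2}&&\text{for the other }j.
\end{aligned}
\end{equation}

For a small constant $\eps'\le\eps$, every $h\in\mathcal H$ is an $\eps$-alias. To see this, let $h_0$ be its orthogonal projection on $E$. Then $|h_0|\le\sqrt m\,\eps'N/n$, and \eqref{eq:al1} follows from \eqref{eq:tau}. Condition \eqref{eq:al2} also follows from \eqref{eq:tau}. Indeed, a slow $j$ has $|\tau_j^\top h|\le\sqrt m\,\eps'/n$, and $1/n\le n^{-1/2}\min(1,|s-t|)^{\alpha/2}$ when $|s-t|>1/N$.

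Put $r=\max\{n^{-1/2},\max_{\mathcal H}|h|\}$. It suffices to prove that $r\ge c\,r_{n,m}(M)$. We can then take a longest vector of $\mathcal H$ if $r>n^{-1/2}$, and any vector of length $\eps n^{-1/2}$ otherwise.

\paragraph{Two inequalities.} Put $L_j=M$ for slow $j$, and $L_j=\min\{\max\{1/|\tau_j|,1\},M\}$ otherwise. Reorder so that $L_1\le\dots\le L_m$, and write
\[
a_j=\log F(L_j),\qquad b_j=\log L_j,\qquad\rho=\log(C_1r).
\]
We claim that, for a large constant $C_1\ge1$,
\begin{gather}
a_p\le\rho,\label{eq:L}\\
p(u-\rho)\le\sum_{j\le m}\big(\min(u,b_j)-a_j\big)_+\qquad\text{for }0\le u\le\log M.\label{eq:V}
\end{gather}

If $L_p=1$, then \eqref{eq:L} follows from $r\ge n^{-1/2}$. Otherwise $|\tau_j|\le1$ for all $j\ge p$. Take $h$ of length $\eps'F(L_p)$ orthogonal to the vectors in the first $p-1$ constraints. It satisfies the slow constraints because $F\le N/n$. For the other $j\ge p$,
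\[
|\tau_j^\top h|\le\eps'|\tau_j|F(1/|\tau_j|)=\eps'n^{-1/2}|\tau_j|^{\alpha/2}.
\]
So $h\in\mathcal H$, which proves \eqref{eq:L}.

For \eqref{eq:V} we use the pigeonhole argument familiar from Bohr sets \cite[Section 4.4]{TV}. Let $R=e^u$, and take a cube of diameter $\eps'R$. For each $j$, divide the values that $w_j^\top x$, or $\tau_j^\top x$ modulo $2\pi$, takes on this cube into intervals no longer than the tolerance in \eqref{eq:constr}. The number of intervals needed is at most
\[
1+\frac{CR}{N/n},\qquad1+\frac{C\min(R,1/|\tau_j|)}{F(1/|\tau_j|)},\qquad1+C\sqrt n
\]
in the cases $|\tau_j|\le1/N$, $1/N<|\tau_j|\le1$ and $|\tau_j|>1$, respectively. In each case it is at most $C\max\{1,\min(R,L_j)/F(L_j)\}$. Two points in the same cell of the resulting partition of the cube differ by an element of $\mathcal H$. So every cell has diameter at most $r$, and volume at most $r^p$. Comparing volumes gives \eqref{eq:V}.

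\paragraph{Solving the inequalities.} We show that $e^\rho\ge r_{n,m}(M)$. We may assume $e^\rho<N/n$, since $r_{n,m}(M)\le N/n$. Let $\omega(b)=qb-\frac12\log n$. Then $a_j=\omega(b_j)$ for all $j\le kp$. For $k\ge2$ this follows from $M\le N$, and for $k=1$ from \eqref{eq:L}.

Put $\beta_0=\rho$ and $\beta_{i+1}=\omega^{-1}(\beta_i)$. Since $\rho\ge-\frac12\log n$, we have $\beta_i\ge0$ for $i\ge1$. Let $\bar a_i$ be the mean of the $a_j$ over the block $(i-1)p<j\le ip$. We prove by induction that
\begin{equation}\label{eq:ind}
\bar a_i\le\beta_{i-1}\qquad\text{and}\qquad\sum_{j\le ip}(b_j-a_j)\le p(\beta_i-\rho),\qquad i=1,\dots,k.
\end{equation}

The function $\omega^{-1}(a)-a$ is affine and increasing. So the first inequality implies that block $i$ contributes at most $p(\beta_i-\beta_{i-1})$ to the sum, and at each step only the first inequality needs proof. For $i=1$ it follows from \eqref{eq:L}. Assume \eqref{eq:ind} for some $i<k$, and let $u=a_{(i+1)p}\le\log M$. If $u\le0$, then $\bar a_{i+1}\le0\le\beta_i$. If $u>0$, apply \eqref{eq:V}. The indices after block $i+1$ contribute nothing, so
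\[
p(u-\rho)\le p(\beta_i-\rho)+p(u-\bar a_{i+1}).
\]
Again $\bar a_{i+1}\le\beta_i$. This proves \eqref{eq:ind}.

Finally apply \eqref{eq:V} with $u=\log M$. Since $L/F(L)$ is increasing, each of the last $l$ indices contributes at most $\log(M/R_1)$. With \eqref{eq:ind}, this gives $p\log M\le p\beta_k+l\log(M/R_1)$. Writing $\omega^k$ for the $k$-fold iterate, we obtain
\[
\rho=\omega^k(\beta_k)\ge\omega^k\Big(\log\big(M^{1-l/p}R_1^{l/p}\big)\Big).
\]
We also have $e^\rho\ge n^{-1/2}$. For $k=1$, the two bounds give $e^\rho\ge F(M^{1-l/p}R_1^{l/p})=r_{n,m}(M)$. For $k\ge2$, the right side of the display equals $\log((NM)^{\theta_m}/N)$, and \eqref{eq:explicit} gives the same conclusion.
\end{proof}

\subsection{Equivariant systems of moments}

\begin{proof}[Proof of Theorem \ref{thm:mom}]
We begin with the upper bound. The error of the sample mean has the law of $(N/n)z$, which settles the case $p\le m<2p$. For $m\ge2p$, use the construction of Proposition \ref{prop:upper} with $M=N$, but take the sample mean as $\tilde\mu^{(1)}$. After enlarging $\kappa$, its error is at most $\kappa R_1$ with probability at least $1-\delta/m$, for every $\mu\in\R^p$. The later steps use no bound on $\mu$. They need $m-p$ frequencies, so we use an equivariant system of $p+2(m-p)\le d$ moments.

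\paragraph{The structure of a system.} For the lower bound, discard redundant functions, so that $1$ and the remaining $g_i$ are linearly independent. Let $\mathcal V$ be their complex span. It consists of exponential polynomials, by the following classical argument (cf.\ \cite{AK}). Translations form a continuous representation of $\R^p$ on $\mathcal V$, so they are exponentials of linear combinations of $p$ commuting matrices. The joint generalized eigenspaces give
\[
\mathcal V=\bigoplus_{t\in\Gamma}e^{\ii t^\top x}\mathcal P_t,
\]
where each $\mathcal P_t$ is a non-zero translation-invariant space of polynomials. Each $\mathcal P_t$ is closed under differentiation. It therefore contains the constants, and its elements have degree at most $d$. Polynomial growth forces $\Gamma\subset\R^p$. Moreover $0\in\Gamma=-\Gamma$ and $\mathcal P_{-t}=\overline{\mathcal P_t}$.

\paragraph{The case $\sum_t(\dim\mathcal P_t-1)<p$.} This case includes all systems with $d<p$. The equations $v^\top\nabla P(0)=0$, for $P\in\mathcal P_t$ and $t\in\Gamma$, have rank less than $p$ and are invariant under conjugation. So they have a real solution $v\ne0$. By translation invariance, all these polynomials are constant in the direction $v$.

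By recurrence on the torus, there is a sequence $u\to\infty$ along which $e^{\ii ut^\top v}\to1$ for all $t\in\Gamma$. Along it, the shift by $uv$ acts on the moment vector by affine maps tending to the identity.

For $n\ge d$, the moment vector has a density. Indeed, it is a real-analytic function of the sample. Its differential has full rank somewhere, since no non-trivial combination of the $g_i$ is constant, and hence almost everywhere. Thus, for fixed $n\ge d$, the total variation distance between its laws at $0$ and at $uv$ tends to zero. No finite error is attainable with this system.

\paragraph{The remaining case.} Now $|\Gamma|\le d+1-p$, so $\Gamma$ has at most $m-p$ pairs $\pm t$ of non-zero points. Take one point from each pair, add $e_1/N,\dots,e_p/N$, and pad with zeros to obtain $m$ frequencies. Apply Proposition \ref{prop:geom} with $M$ so large that $r_{n,m}(M)=n^{-\gamma_m}$. We obtain $h$ with $|h|\ge c_\eps n^{-\gamma_m}$.

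Fix $0<\eta<1-2\delta$. As in Theorem \ref{thm:main}, it suffices to show that, for a small constant $\eps$, the laws of the moment vector at $0$ and at $h$ are within $\eta$ in total variation. If $|h|\le\eps n^{-1/2}$, this follows from \eqref{eq:pinsker}.

Otherwise $h$ is an $\eps$-alias. Condition \eqref{eq:al1} for the pairs $(e_j/N,0)$ forces $h_0=h$, so $|h|\le\eps N/n$. The inequality in \eqref{eq:al2} then holds for all $s,t\in\Gamma$, because for $|s-t|\le1/N$,
\[
|s-t|\,|h|\le\frac\eps n\big(N|s-t|\big)^{\alpha/2}=\eps n^{-1/2}|s-t|^{\alpha/2}.
\]
Consider the symmetric set $\Gamma_\sigma=\Gamma+\sigma\{-d,\dots,d\}^p$, which has at most $(d+1)(2d+1)^p$ points. By continuity, $h$ is a $2\eps$-alias for $\Gamma_\sigma$, with $h_0=h$, for all small $\sigma>0$. Choose $\eps$ and $n_0$ so that Proposition \ref{prop:tv} applies with $2\eps$ to this number of frequencies. Then the laws of $(\hat\phi_n(t))_{t\in\Gamma_\sigma}$ at $0$ and at $h$ are within $\eta$.

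The moment vector is a linear function of the derivatives of $\hat\phi_n$ of order at most $d$ at the points of $\Gamma$. For every sample, these derivatives are limits of difference quotients on $\Gamma_\sigma$ as $\sigma\to0$. Total variation distance is lower semicontinuous under weak convergence, so the bound $\eta$ passes to the moment vector. This proves the lower bound. The last assertion of the theorem follows from Corollary \ref{cor}.
\end{proof}

\end{document}
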